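# Blind Deconvolution of Nonstationary Graph Signals with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a shift-invariant channel on a graph can be identified from its output covariance when the source covariance is unknown. The observer is told only that certain regions of the graph emit uncorrelated signals. For every symmetric shift with distinct eigenvalues and every partition into regions, we give a necessary and sufficient condition for almost every such source to determine all invertible channels up to a scalar, at a known noise level. For almost every shift on a connected graph of order at least five, two regions with at least two vertices each are enough, and the noise level is generically determined as well. For uncorrelated vertices on a connected unweighted graph, the only ambiguity besides the scalar is a graph automorphism. When the signs of the frequency responses are known, we give a globally convergent estimation algorithm with a dimension-free error bound.

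## 1. Introduction

Many processes on networks are modeled in graph signal processing as the passage of a signal through a filter that commutes with a graph shift [1]. In this paper, we study the observations

$$y_m=Hx_m+n_m,\qquad 1\le m\le M,\tag{1.1}$$

on a graph of order $N$, where $H$ is an unknown shift-invariant channel, the $x_m$ are random source signals with an *unknown* covariance matrix $C$, and the $n_m$ are white noises.

Zare, Shi and Sun [2] showed that nonstationarity of the source makes (1.1) solvable. If $C$ is known and its nonzero entries in the Fourier domain form a connected *source graph*, then the output covariance determines the noise level, and it determines an invertible channel up to sign. Known input covariances are also the basis of the quadratic filter identification in [3]. Other methods on graphs rely on sparse sources [4, 5, 6] or on several channels with a common input [7]. Outside the graph setting, unknown source covariances have been handled by jointly diagonalizing or block diagonalizing several output covariances [8, 9], and by parametric models of a time-varying source [10].

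Knowing all $N(N+1)/2$ entries of $C$ is a strong requirement for a blind method, and we ask whether the observer needs to know any of the nonzero ones. Some assumption is necessary, since any invertible channel explains the data for a suitable $C$. We assume only that the vertices are divided into known regions whose signals are mutually uncorrelated, as happens when the regions host independent transmitters. The covariance inside each region is arbitrary. The source may be Gaussian, and there is one channel and one output covariance. To our knowledge, this problem has not been studied before.

We solve the identifiability problem for every partition and every shift of the kind considered in [2]. The source graph is replaced by a *region graph*, which depends only on the shift and the partition. Its connectedness is exactly what is needed to determine the magnitudes of the frequency responses from their signs; see Proposition 3.2. The signs are harder, since a white source leaves all $2^N$ sign patterns undecided. Our main result, Theorem 3.4, shows that only two further obstructions survive for almost every source. One is a filter that permutes the regions. The other is an explicit degeneracy involving a region with a single vertex. Theorem 3.9 treats an unknown noise level.

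For almost every shift on a connected graph with $N\ge5$, it therefore suffices to know that two given vertices are uncorrelated with the rest. These $2(N-2)$ zeros replace the $N(N+1)/2$ known values in [2]. The corresponding information about one vertex never suffices; see Corollary 4.1 and Theorem 4.3.

For channels with known signs, such as heat diffusions, Algorithm 1 converges from a fixed starting point. With bounded condition numbers, its mean squared error per frequency is $O(1/(\rho M))$, where $\rho$ is the spectral gap of the region graph; see Theorem 3.3. Unlike the guarantee in [6], this needs neither sparsity nor closeness of the channel to a prescribed one. Our results for unknown signs concern the exact output covariance, and we obtain a polynomial-time procedure for them only in the setting of Theorem 4.3(ii).

Section 2 fixes the notation. Section 3 treats the magnitudes, the signs and the noise level in turn. Section 4 applies the results to unweighted graphs and generic shifts. The Appendix contains two auxiliary estimates.

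## 2. Preliminaries on filters and regions

We write $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. We set $[X,Y]=XY-YX$ and $x\odot y=xy^\top+yx^\top$. "Almost every" refers to Lebesgue measure.

1. *Graph shift and filters.* A shift on an undirected graph $\mathcal G$ with vertex set $V$ is a real symmetric matrix $S$ whose off-diagonal entries vanish outside the edges. As in [2], we assume that $S$ has distinct eigenvalues, with orthonormal eigenvectors $u_1,\dots,u_N$. The shift-invariant filters form the commutative algebra
$$\mathcal A=\Big\{\sum_n\gamma(n)u_nu_n^\top:\ \gamma(n)\in\mathbb R\Big\}.$$
Let $\mathcal A_0$ be its traceless part. A *sign filter* is a $Q\in\mathcal A$ with $Q^2=I$. Every invertible filter is uniquely of the form $tQe^X$, with $t>0$, a sign filter $Q$, and $X\in\mathcal A_0$.

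2. *Commuting matrices.* A linear space of commuting symmetric operators on a $d$-dimensional space has dimension at most $d$. In the case of equality, it consists of all operators that are diagonal in some orthonormal basis, and it contains every operator that commutes with it.

3. *Regions.* Fix a partition $V=V_1\cup\dots\cup V_q$ with $q\ge2$ and $N_i=|V_i|\ge1$. Let $E_i$ be the space of signals supported on $V_i$, and let $P_i$ be the orthogonal projection onto it. For a matrix $X$, put
$$X_{ij}=P_iXP_j,\qquad \overline X=\sum_iX_{ii},\qquad X^\circ=X-\overline X.$$
Let $\mathcal L$ be the space of symmetric matrices with $X^\circ=0$, and $\mathcal L_+$ its positive definite part. Write $\Lambda_C(Y)=CY+YC$. For $C\in\mathcal L_+$, the operator $\Lambda_C$ is self-adjoint and positive definite, and it acts on each block $Y_{ij}$ separately.

4. *Region graph.* The region graph $\mathcal R$ has the frequencies $1,\dots,N$ as vertices and the weights $w(n,n')=\sum_i(u_n^\top P_iu_{n'})^2$. The matrix $W=[w(n,n')]$ is doubly stochastic, so a filter $X$ with responses $\xi(n)$ satisfies
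$$\|X^\circ\|_F^2=\frac12\sum_{n,n'}w(n,n')\big(\xi(n)-\xi(n')\big)^2\ge\rho\min_t\|X-tI\|_F^2,\tag{2.1}$$
where $\rho$ is the second smallest eigenvalue of $I-W$. Thus $\mathcal R$ is connected if and only if $\mathcal A\cap\mathcal L=\mathbb RI$. In that case no nonscalar $C\in\mathcal L_+$ commutes with $S$, so every nonwhite source is nonstationary. For single-vertex regions, the number $\rho$ also appears in [6].

5. *Saturated pairs.* For $i\ne j$, let $\mathcal A_{ij}$ be the algebra of filters $X$ with $X^\circ=X_{ij}+X_{ji}$. The pair $(i,j)$ is *saturated* if every $N_i\times N_j$ matrix occurs as $X_{ij}$ for some $X\in\mathcal A_{ij}$. Suppose that $\mathcal R$ is connected. Then $X\mapsto X_{ij}$ has kernel $\mathbb RI$ on $\mathcal A_{ij}$, and restriction to $E_i\oplus E_j$ is injective on $\mathcal A_{ij}$. Hence $\dim\mathcal A_{ij}\le N_i+N_j\le N_iN_j+1$, and
$$(i,j)\text{ is saturated}\iff\min(N_i,N_j)=1\ \text{ and }\ \dim\mathcal A_{ij}=N_i+N_j.\tag{2.2}$$
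By (2.1), $\dim\mathcal A_{ij}$ is the number of components of the region graph obtained after merging $V_i$ and $V_j$.

6. *Region symmetries.* A region symmetry is a sign filter that permutes the spaces $E_1,\dots,E_q$. The trivial ones are $\pm I$.

## 3. Channel identification and blind reconstruction

We work under the following assumption.

**Assumption 3.1.**

(i) The unknown channel $H\in\mathcal A$ is invertible.

(ii) The source signals are i.i.d., with zero mean and an unknown covariance $C\in\mathcal L_+$.

(iii) The noises are i.i.d. with distribution $\mathcal N(0,\sigma^2I)$ and are independent of the source signals.

The observations then have covariance

$$\Sigma=HCH+\sigma^2I.$$

At a given noise level, another pair $(H',C')$ produces the same $\Sigma$ exactly when $C'=GCG$ with $G=H'^{-1}H$. The competing channels are therefore the $HG^{-1}$ with $G$ in the *ambiguity set*

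$$\operatorname{Amb}(C)=\{G\in\mathcal A:\ G\text{ is invertible and }GCG\in\mathcal L\}.$$

This set does not depend on $H$, and it contains all nonzero scalars.

### 3.1. Magnitudes of the frequency responses

We begin with a consequence of the uniqueness of positive square roots, which was used for known covariances in [3, Section IV-A].

**Proposition 3.2.** *Let $C\in\mathcal L_+$. If $G$ is positive definite and $GCG\in\mathcal L$, then $G\in\mathcal L$. Consequently, $\mathcal R$ is connected if and only if any two members of $\operatorname{Amb}(C)$ with the same sign filter are proportional.*

*Proof.* The matrix $C^{1/2}GC^{1/2}$ is the positive square root of $C^{1/2}(GCG)C^{1/2}\in\mathcal L$. Hence it is block diagonal, and so is $G$.

If $G_1,G_2\in\operatorname{Amb}(C)$ have the same sign filter, apply this to $G_2G_1^{-1}$ and the covariance $G_1CG_1$. We get $G_2G_1^{-1}\in\mathcal A\cap\mathcal L$. Conversely, every positive definite member of $\mathcal A\cap\mathcal L$ lies in $\operatorname{Amb}(C)$. ∎

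Suppose now that the signs of the responses are known. After multiplying the observations by the sign filter, we may assume that $H$ is positive definite. As in [6], we estimate $H^{-1}$ and fix the scale by $\operatorname{tr}H^{-1}=N$. For $\kappa\ge1$, let

$$\mathcal K=\{\Theta\in\mathcal A:\ \kappa^{-1}I\preceq\Theta\preceq\kappa I,\ \operatorname{tr}\Theta=N\},$$

and let $\Pi_{\mathcal K}$ and $\Pi_{\mathcal A}$ be the nearest-point projections in the Frobenius norm. The following iteration feeds back the remaining correlation between regions, in the spirit of adaptive source separation [11].

> **Algorithm 1: Channel estimation by regional decorrelation**
>
> **Input:** the observations, the regions, the bound $\kappa$, a guess $\sigma_0$ for the noise level, and a step size $\eta$.
>
> (i) Set $\Sigma_M=M^{-1}\sum_my_my_m^\top-\sigma_0^2I$ and $\Theta_0=I$.
>
> (ii) For $k\ge0$, set $\Theta_{k+1}=\Pi_{\mathcal K}\big(\Theta_k-\eta\,\Phi(\Theta_k)\big)$, where $\Phi(\Theta)=\Theta^{-1}\Pi_{\mathcal A}\big((\Theta\Sigma_M\Theta)^\circ\big)$.
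>
> **Output:** the estimates $\Theta_k$ of $H^{-1}$.

**Theorem 3.3.** *Let $\mathcal R$ be connected and the source Gaussian. Suppose that $\operatorname{tr}H^{-1}=N$, that the eigenvalues of $H$ and $C$ lie in $[\kappa^{-1},\kappa]$, and that $\sigma^2,\sigma_0^2\le\kappa$. There are $c,c'>0$ depending only on $\kappa$ such that, for $0<\eta\le c/N$, with probability at least $1-e^{-N}$,*

$$\frac1N\|\Theta_k-H^{-1}\|_F^2\le\kappa^2e^{-c\rho\eta k}+\frac{c'}{\rho}\Big(\frac1M+(\sigma^2-\sigma_0^2)^2\Big)\quad\text{for all }k\ge0.$$

*Proof.* The constants $c_1,c_2,\dots$ below are positive and depend only on $\kappa$. Put

$$r^2=N\big(M^{-1}+(\sigma^2-\sigma_0^2)^2\big),\qquad D=H^{-1}\Sigma_MH^{-1}-C.$$

The matrix $D$ is the sum of $(\sigma^2-\sigma_0^2)H^{-2}$, whose Frobenius norm is at most $\kappa^2r$, and the sampling error in the covariance of $H^{-1}y_m$. By Proposition A.1, with probability at least $1-e^{-N}$,

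$$|\langle X^\circ,GDG\rangle|\le c_1\|G\|^2\,r\,\big(\|X^\circ\|_F+r\|X\|\big)\quad\text{for all }X,G\in\mathcal A.\tag{3.1}$$

Take $\Theta\in\mathcal K$, and set $G=\Theta H$ and $a=\|G^\circ\|_F$. The eigenvalues of $G$ and $\overline G$ lie in $[\kappa^{-2},\kappa^2]$. Since $I^\circ=0$,

$$\langle\Phi(\Theta),\Theta-H^{-1}\rangle=-\langle(G^{-1})^\circ,G(C+D)G\rangle.$$

Let $B=\overline{G^{-1}}$. The Schur complement formula gives $B\succeq\overline G^{\,-1}\succeq\kappa^{-2}I$. As $C$, $B$ and $\overline G$ are block diagonal,

$$\begin{aligned}-\langle(G^{-1})^\circ,GCG\rangle&=\operatorname{tr}(CGBG)-\operatorname{tr}(C\overline G)\\&=\operatorname{tr}\big(C(\overline GB\overline G-\overline G)\big)+\operatorname{tr}(CG^\circ BG^\circ)\ \ge\ \kappa^{-3}a^2.\end{aligned}$$

We also have

$$\|(G^{-1})^\circ\|_F\le\|G^{-1}-\overline G^{\,-1}\|_F\le\kappa^4a,\qquad\|(GCG)^\circ\|_F\le\|GCG-\overline GC\overline G\|_F\le2\kappa^3a.$$

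Combining these estimates with (3.1) and $r^2\le(1+\kappa^2)N$ yields

$$\langle\Phi(\Theta),\Theta-H^{-1}\rangle\ge c_2a^2-c_3r^2,\qquad\|\Phi(\Theta)\|_F^2\le c_4(a^2+Nr^2).\tag{3.2}$$

For every real $t$, the trace constraint gives $|1-t|\sqrt N\le\|\Theta-tH^{-1}\|_F$. Hence

$$\|\Theta-H^{-1}\|_F\le(1+\kappa)\|\Theta-tH^{-1}\|_F\le\kappa(1+\kappa)\|G-tI\|_F.$$

By (2.1), $a^2\ge c_5\rho\|\Theta-H^{-1}\|_F^2$.

The projection $\Pi_{\mathcal K}$ is nonexpansive and fixes $H^{-1}$. For small $c$, (3.2) therefore shows that $\delta_k=\|\Theta_k-H^{-1}\|_F^2$ satisfies

$$\delta_{k+1}\le(1-c\rho\eta)\delta_k+c_6\eta r^2.$$

Iterating from $\delta_0\le\kappa^2N$ completes the proof. ∎

### 3.2. Signs of the frequency responses

We now drop all information about the signs. The following theorem is the main result of the paper.

**Theorem 3.4.** *The following statements are equivalent.*

*(a) For some $C\in\mathcal L_+$, the set $\operatorname{Amb}(C)$ contains only scalars.*

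*(b) For almost every $C\in\mathcal L_+$, the set $\operatorname{Amb}(C)$ contains only scalars.*

*(c) The region graph is connected, no pair of regions is saturated, and every region symmetry is trivial.*

*Moreover, if the region graph is connected and no pair is saturated, then for almost every $C$ the set $\operatorname{Amb}(C)$ consists exactly of the nonzero multiples of the region symmetries.*

By (2.2), the condition on saturated pairs can be omitted when every region has at least two vertices.

The proof rests on three lemmas, in all of which $\mathcal R$ is assumed connected. The first shows that a sign pattern is ambiguous either always or almost never. This allows us to study it at the white source $C=I$.

For a sign filter $Q$, let $\Omega_Q$ be the set of $C\in\mathcal L_+$ such that $Qe^{X}\in\operatorname{Amb}(C)$ for some $X\in\mathcal A_0$. By Proposition 3.2, this $X=X(C)$ is unique.

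**Lemma 3.5.** *Either $\Omega_Q$ has measure zero, or $\Omega_Q=\mathcal L_+$ and $X(C)$ is real analytic.*

*Proof.* Let $C_k\in\Omega_Q$ converge to $C\in\mathcal L_+$. Put $G_k=Qe^{X(C_k)}$, and let $G$ be a limit point of $G_k/\|G_k\|$. Then $GCG\in\mathcal L$, and $GCG$ has the same range as $G$. The orthogonal projection onto this range is a nonzero member of $\mathcal A\cap\mathcal L$, so $G$ is invertible. Its sign filter is $Q$, and hence $C\in\Omega_Q$. By uniqueness all limit points coincide. Thus $\Omega_Q$ is closed in $\mathcal L_+$, and $X(C)$ is continuous on it.

Consider the equation $(Qe^XCe^XQ)^\circ=0$. At a solution, its derivative in $X$ is $Y\mapsto\Lambda_{C'}(Y^\circ)$, where $C'=Qe^XCe^XQ$. This map is injective on $\mathcal A_0$. Compose the equation with a left inverse of this map and apply the analytic implicit function theorem. Together with the continuity just proved, this shows that each point of $\Omega_Q$ is the center of a ball carrying an analytic function $\widetilde X(C)$ that agrees with $X(C)$ on $\Omega_Q$.

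In that ball, $\Omega_Q$ is the zero set of the analytic map $C\mapsto(Qe^{\widetilde X(C)}Ce^{\widetilde X(C)}Q)^\circ$. It is therefore either a null set or the whole ball. It follows that the interior of $\Omega_Q$ is closed in the connected set $\mathcal L_+$, and that $\Omega_Q$ is null if this interior is empty. ∎

Call $Q$ *persistent* if $\Omega_Q=\mathcal L_+$. In that case write $G=Qe^{X(C)}$ and $C'=GCG$. Differentiation in a direction $Z\in\mathcal L$ gives

$$(GZG)^\circ+\Lambda_{C'}(Y^\circ)=0,\qquad Y=dX_C(Z).\tag{3.3}$$

At $C=I$ we have $G=Q$ and $C'=I$. Hence, for each $Z\in\mathcal L$, there are $X_Z\in\mathcal A$ and $\Delta_Z\in\mathcal L$ such that

$$X_Z=Z+QZQ-\Delta_Z.\tag{3.4}$$

Both $X_Z$ and $Z+QZQ$ commute with $Q$. So $\Delta_Z$ commutes with $Q$, as well as with every $P_i$.

For $i\ne j$, let $E_{ij}\subseteq E_i$ be the range of $Q_{ij}$, and put $R_{ij}=E_{ij}\oplus E_{ji}$. The two summands have the same dimension.

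**Lemma 3.6.** *Let $Q$ be persistent.*

*(i) Each space $R_{ij}$ is invariant under $Q$.*

*(ii) If $i,j,k$ are distinct, $Q_{ij}\ne0$ and $Q_{jk}\ne0$, then $(i,k)$ is saturated.*

*Proof.* (i) Put $K_i=P_i+QP_iQ$ and $\Delta_i=\Delta_{P_i}$. The filters $K_i-\Delta_i$ commute with each other, and each $\Delta_i$ commutes with each $K_j$. Hence

$$B:=[K_i,K_j]=-[\Delta_i,\Delta_j]$$

commutes with $K_i$. Then $\operatorname{tr}B^2=\operatorname{tr}([B,K_i]K_j)=0$, and $B=0$ because it is skew-symmetric. Expanding the commutator gives $B=JQ+QJ$ with $J=Q_{ij}-Q_{ji}$. Thus $Q$ preserves the range of $J$, which is $R_{ij}$.

(ii) If $x\in E_{ij}$ and $l\ne i,j$, then $Q_{li}x=0$ by (i), so $x\perp E_{il}$. The spaces $R_{ij}$ belonging to different unordered pairs are therefore orthogonal. For each $i$, add to them the orthogonal complement of $\bigoplus_{l\ne i}E_{il}$ in $E_i$. This gives an orthogonal decomposition of $\mathbb R^N$ into *pieces*, each invariant under $Q$, all $P_l$ and all $\Delta_Z$.

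Write $x_\pm=(x\pm Qx)/2$. For a $Q$-invariant space $R$, write $R^\pm$ for the two eigenspaces of $Q$ in $R$. A nonzero $x\in E_{ij}$ has $P_jQx\ne0$, so $x_\pm\ne0$. By counting dimensions, both maps $x\mapsto x_\pm$ are bijections from $E_{ij}$ onto $R_{ij}^\pm$.

Suppose that $x$ and $y$ lie in one region but in different pieces. By (3.4), the only blocks of $X_{x\odot y}$ between distinct pieces are

$$xy^\top+Qx(Qy)^\top=2(x_+y_+^\top+x_-y_-^\top)\tag{3.5}$$

and its transpose.

We first show that $E_i=E_{ij}$. Otherwise there is a nonzero $x\in E_i$ in a piece $R_0$ other than $R_{ij}$ and $R_{jk}$. Choose $y\in E_{ij}$ and $y'\in E_{ji}$ with $y^\top Qy'\ne0$, and a nonzero $z\in E_{jk}$. By (3.5), the block of $X_{x\odot y}X_{y'\odot z}$ from $R_{jk}$ to $R_0$ is

$$2(y^\top Qy')(x_+z_+^\top-x_-z_-^\top)\ne0.$$

The same block of the product in the opposite order is zero. This is impossible, because filters commute. Hence $E_i=E_{ij}$, and by symmetry $E_k=E_{kj}$.

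Let $R=R_{ij}\oplus R_{jk}$, so that $\dim R^\pm=N_i+N_k$. Restrict to $R^+$ all filters that preserve $R$. These restrictions form a commuting space of dimension at most $N_i+N_k\le N_iN_k+1$. By (3.5), their blocks from $R_{jk}^+$ to $R_{ij}^+$ span a space of dimension $N_iN_k$. So a restriction whose block vanishes must be scalar. The same holds on $R^-$. Consequently, a filter that preserves both $R_{ij}$ and $R_{jk}$ has the form $aI+bQ$ on $R$.

Apply this to $X_{zz^\top}$ with $0\ne z\in E_{jk}$. On $R_{ij}$ this filter equals $-\Delta_{zz^\top}$ and so commutes with $P_i$, whereas $Q$ does not. Hence $b=0$, and (3.4) shows that $Qz(Qz)^\top$ is block diagonal. Since $P_kQz\ne0$, we get $Qz\in E_k$. Thus $QE_{jk}=E_k$, and likewise $QE_{ji}=E_i$.

Finally, for $y\in E_{ji}$ and $z\in E_{jk}$, equation (3.4) gives $X_{y\odot z}^\circ=Qy\odot Qz$. These filters lie in $\mathcal A_{ik}$, and their $(i,k)$ blocks span all $N_i\times N_k$ matrices. ∎

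It remains to treat a pair of regions. Here we use (3.3) at all covariances.

**Lemma 3.7.** *Let $Q$ be persistent. Suppose that $Q_{12}\ne0$ and that $E=E_1\oplus E_2$ is invariant under $Q$. Then $Q$ exchanges $E_1$ and $E_2$, or the pair $(1,2)$ is saturated.*

*Proof.* We first reduce the problem to $E$. Take $C\in\mathcal L_+$ equal to the identity on $E^\perp$, and put $X=X(C)$. The matrix $e^XCe^X=QC'Q$ preserves $E$. By Proposition 3.2 for the decomposition $E\oplus E^\perp$, so does $e^X$. On $E^\perp$ we have $e^{2X}=C'$, so $X$ is block diagonal there. Hence $X\in\mathcal A_{12}$.

From now on all matrices are restricted to $E$. Let $d=\dim E$, and let $\mathcal B$ be the restriction of $\mathcal A_{12}$. Its only block diagonal members are scalars, and $\dim\mathcal B\le d$. Subtract a scalar to make $X(C)$ traceless on $E$. It is again unique by the proof of Proposition 3.2. Therefore $X(C')=-X(C)$, and $C\mapsto C'$ is a bijection of the positive definite block diagonal matrices on $E$.

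For a symmetric $G$, let $\nu(G)$ be the rank of the map $Z\mapsto(GZG)_{12}$ on symmetric block diagonal matrices. By (3.3), for $G=Qe^{X(C)}$,

$$\nu(G)=\operatorname{rank}dX_C\le\dim\mathcal B-1\le d-1.\tag{3.6}$$

Put $P'=GP_1G^{-1}$. We distinguish two cases.

*Case 1: $[P_1,P']\ne0$ for some $C$.* The matrix $O=C'^{-1/2}GC^{1/2}$ is orthogonal. The symmetric matrix $O^\top P_1O=C^{-1/2}G^{-1}P_1GC^{1/2}$ does not commute with $P_1$, so its $(1,2)$ block $B$ is nonzero.

Write $Z=C^{1/2}\operatorname{diag}(Z_1,Z_2)C^{1/2}$. If $GZG$ is block diagonal, then $\operatorname{diag}(Z_1,Z_2)$ commutes with $O^\top P_1O$, and so $Z_1B=BZ_2$. Proposition A.2 now gives $\nu(G)\ge d-1$, and equality holds throughout (3.6).

It follows that $\mathcal B$ consists of all matrices diagonal in some orthonormal basis $v_1,\dots,v_d$, that $Q\in\mathcal B$, and that $dX_C$ maps onto the traceless part of $\mathcal B$. The multiples of the matrices $Qe^{X(C)}$ therefore contain an open subset of $\mathcal B$. The condition $\nu(G)\le d-1$ is the vanishing of polynomials in $G$, so it holds on all of $\mathcal B$.

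Take $G=I+\epsilon Y$ with $Y\in\mathcal B$ and let $\epsilon\to0$. Then $(Z_1,Z_2)\mapsto Z_1Y_{12}+Y_{12}Z_2$ has rank at most $d-1$. By Proposition A.2, all nonzero singular values of $Y_{12}$ are equal.

Write $v_a=\alpha_a+\beta_a$ with $\alpha_a\in E_1$ and $\beta_a\in E_2$. Both parts are nonzero, because $v_av_a^\top$ is not scalar. Taking $Y=v_av_a^\top+\epsilon v_bv_b^\top$ with small $\epsilon$ shows that $\alpha_a\beta_a^\top+\epsilon\alpha_b\beta_b^\top$ has rank one. So for all $a,b$, either $\alpha_a\parallel\alpha_b$ or $\beta_a\parallel\beta_b$. If some $\alpha_a$ and $\alpha_b$ are not parallel, every $\alpha_c$ fails to be parallel to one of them, and then all $\beta_c$ are parallel. Hence $N_1=1$ or $N_2=1$. As $\dim\mathcal B=d$, the pair is saturated by (2.2).

*Case 2: $[P_1,P']=0$ for every $C$.* Assume that $Q$ does not exchange $E_1$ and $E_2$, and fix any $C$. Each of $GE_1$ and $GE_2$ is the sum of its intersections with $E_1$ and $E_2$. If each lay in a single region, then $G^2$ would be block diagonal. This would give $G=Q$, and $Q$ would preserve or exchange the two regions, which is excluded. So one of the two spaces, say $F$, has $F_1=F\cap E_1\ne0$ and $F_2=F\cap E_2\ne0$.

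For $y\in F_1$ and $z\in F_2$, the matrix $Z=-G^{-1}(y\odot z)G^{-1}$ is block diagonal. By (3.3), $Y=dX_C(Z)\in\mathcal B$ satisfies

$$\Lambda_{C'}(Y_{12})=yz^\top.\tag{3.7}$$

Differentiating $[P_1,P']=0$ gives $0=[P_1,[Y,P']]=[[P_1,Y],P']$. Thus $[P_1,Y]=Y_{12}-Y_{21}$ preserves $F$, which means that $Y_{12}F_2\subseteq F_1$ and $Y_{12}^\top F_1\subseteq F_2$.

We may therefore write $Y_{12}=T+T'$, where $T$ is the block from $F_2$ to $F_1$, and $T'$ is the block between their orthogonal complements in $E_2$ and $E_1$. The inner product of (3.7) with $T'$ gives $\langle\Lambda_{C'}(T'),T'\rangle=0$, so $T'=0$.

Let $\mathcal M=\operatorname{span}\{yz^\top:y\in F_1,\ z\in F_2\}$ and $\mathcal U=\{Y_{12}:Y\in\mathcal B\}$. We have shown that $\Lambda_{C'}^{-1}\mathcal M\subseteq\mathcal M\cap\mathcal U$. Hence $\mathcal M$ is a nonzero invariant subspace of $\Lambda_{C'}$ contained in $\mathcal U$. So $\mathcal U$ contains an eigenvector of $\Lambda_{C'}$, for every $C'$.

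Suppose that a nonzero $N_1\times N_2$ matrix $B$ is orthogonal to $\mathcal U$. Almost every pair of orthonormal bases $(y_a)$ of $E_1$ and $(z_b)$ of $E_2$ satisfies $y_a^\top Bz_b\ne0$ for all $a,b$. Choose $C'$ with these eigenvectors and with eigenvalues $\mu_a,\mu_b'$ whose sums $\mu_a+\mu'_b$ are distinct. The eigenvectors of $\Lambda_{C'}$ in the $(1,2)$ block are then the multiples of the $y_az_b^\top$, and none lies in $\mathcal U$. This contradiction shows that the pair is saturated. ∎

*Proof of Theorem 3.4.* Let $\mathcal R$ be connected with no saturated pair, and let $Q$ be persistent. By Lemma 3.6(ii), each $j$ has $Q_{ij}\ne0$ for at most one $i\ne j$. So either $QE_j=E_j$, or $E_i\oplus E_j$ is invariant and Lemma 3.7 gives $QE_j=E_i$. Thus $Q$ is a region symmetry.

By Lemma 3.5, for $C$ outside a finite union of null sets, the sign filter $Q$ of every $G\in\operatorname{Amb}(C)$ is persistent. A region symmetry always belongs to $\operatorname{Amb}(C)$, so $G$ is a multiple of $Q$ by Proposition 3.2. This proves the last assertion and (c) ⇒ (b). The implication (b) ⇒ (a) is clear.

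For (a) ⇒ (c), note that a disconnected region graph or a nontrivial region symmetry gives a nonscalar ambiguity for every $C$. It remains to consider a connected $\mathcal R$ and a saturated pair $(i,j)$, say with $E_i=\mathbb Re$ for a unit vector $e$. By (2.2), restriction identifies $\mathcal A_{ij}$ with the matrices on $E_i\oplus E_j$ that are diagonal in some orthonormal basis $(v_a)$. The numbers $\alpha_a=v_a^\top e$ are nonzero, since no $v_av_a^\top$ is block diagonal.

Let $\widetilde C=[v_a^\top Cv_b]$. As in the matrix scaling theorem of [12], the function

$$\tfrac12t^\top\widetilde Ct-\sum_a\alpha_a^2\log|t_a|$$

has a minimizer in every open orthant, and there $t_a(\widetilde Ct)_a=\alpha_a^2$. The invertible filter $G\in\mathcal A_{ij}$ with $Gv_a=(t_a/\alpha_a)v_a$ satisfies $GCGe=e$. Hence $G\in\operatorname{Amb}(C)$, and a suitable choice of orthant makes it nonscalar. ∎

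**Remark 3.8.** This subsection uses only that $\mathcal A$ is a commutative algebra of symmetric matrices containing $I$. Theorem 3.4 therefore holds also for shifts with repeated eigenvalues, provided that the channels are polynomials in $S$ and connectedness is read as $\mathcal A\cap\mathcal L=\mathbb RI$.

### 3.3. Noise level and blind deconvolution

The noise level cannot be determined for every channel. If $H^2=I$, then white noise at the output is indistinguishable from a white component of the source. The next theorem shows that this behavior is exceptional. Its proof compares tangent spaces, following an idea from generic global rigidity [13].

**Theorem 3.9.** *Suppose that $\mathcal R$ is connected, that $P_iu_n\ne0$ for all $i$ and $n$, and that $\sum_{i<j}N_iN_j>N$. Then for almost every $(H,C)\in\mathcal A\times\mathcal L_+$, an identity*

$$HCH+\sigma^2I=H'C'H'+\sigma'^2I,\qquad H'\in\mathcal A,\ C'\in\mathcal L,$$

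*forces $\sigma'^2=\sigma^2$.*

The inequality excludes only the region sizes $(1,N-1)$, $(2,2)$ and $(1,1,1)$.

*Proof.* The pairs $(H,C)$ that admit a representation $HCH=H'C'H'+\tau I$ with $\tau\ne0$ form a semialgebraic set. Suppose that it has positive measure, so that it contains an open set. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset [14]. Hence $(H',C',\tau)$ can be chosen as a $C^1$ function of $(H,C)$ on a nonempty open set.

Define

$$T(H,C)=\{XCH+HCX:X\in\mathcal A\}+H\mathcal LH+\mathbb RI.$$

After shrinking the open set, $H$ is invertible and $\dim T(H,C)$ takes its maximal value over $\mathcal A\times\mathcal L$. The chain rule gives $T(H,C)\subseteq T(H',C')$, so the two spaces coincide. For $X\in\mathcal A$, they contain both $\Lambda_{HCH}(X)$ and $\Lambda_{H'C'H'}(X)$, whose difference is $2\tau X$. Thus $\mathcal A\subseteq T(H,C)$. Multiplying by $H^{-1}$ on both sides, we obtain

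$$\mathcal L+\mathcal A+\Lambda_C(\mathcal A)\subseteq\mathcal L+\Lambda_C(\mathcal A_0)+\mathbb RH^{-2}.$$

The right side has dimension at most $\dim\mathcal L+N=\dim(\mathcal L+\mathcal A)+1$.

Let $\mathcal N$ be the orthogonal complement of $\mathcal L+\mathcal A$ in the symmetric matrices. We have shown that the bilinear form $\langle\Lambda_C(X),B\rangle$ on $\mathcal A\times\mathcal N$ has rank at most one for an open set of $C$, and hence for all $C\in\mathcal L$.

Take $C=xx^\top$ with $x\in E_i$, so that the form is $2(Xx)^\top Bx$. By the hypothesis on the eigenvectors, $\mathcal Ax=\mathbb R^N$ for a dense set of $x\in E_i$. Therefore

$$\dim\mathcal Nx\le1\quad\text{for all }x\in E_i\text{ and all }i.\tag{3.8}$$

We claim that $\dim\mathcal N\le q/2$. Let $\mathcal N'$ be a nonzero subspace of $\mathcal N$. Choose $B_0\in\mathcal N'$, $x\in E_i$ and $x'\in E_j$ with $x'^\top B_0x\ne0$; necessarily $i\ne j$. Let $B\in\mathcal N'$ satisfy $x'^\top Bx=0$. By (3.8), $Bx'$ is a multiple of $B_0x'$. It is also orthogonal to $x$, so it vanishes. In the same way, $Bz=0$ whenever $z\in E_i$ and $x'^\top B_0z\ne0$. Hence $BP_i=0$, and by symmetry $BP_j=0$. So passing to a hyperplane of $\mathcal N'$ annihilates two further regions, and the claim follows by iteration.

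On the other hand, $\dim\mathcal N=\sum_{i<j}N_iN_j-N+1\ge2$, which forces $q\ge4$. This expression is nondecreasing in each $N_i$, so $\dim\mathcal N\ge\binom{q-1}2>q/2$. This is a contradiction. ∎

Under the hypotheses of Theorem 3.9 and condition (c) of Theorem 3.4, the matrix $\Sigma$ generically determines $\sigma$, and it determines $(H,C)$ up to the rescaling $(tH,t^{-2}C)$. The Wiener reconstruction $CH\Sigma^{-1}y_m$, which uses all correlations between frequencies, is then determined up to one scalar common to all $m$.

In the setting of Theorem 3.3, a new observation $y$ can be deconvolved as $\Theta_ky$. Conditionally on the training data,

$$\mathbb E\|\Theta_ky-H^{-1}y\|_2^2\le\|\Sigma\|\,\|\Theta_k-H^{-1}\|_F^2,$$

so that theorem also bounds the error per vertex relative to the true inverse filter.

## 4. Demonstrations

In this section, we work out the conditions of Section 3 for the coarsest and the finest partitions, and then for generic shifts.

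### 4.1. Blind deconvolution with two regions or with uncorrelated vertices

**Corollary 4.1.** *Let $q=2$ and $N_1<N_2$. If $\mathcal R$ is connected and $N_1\ge2$, then for almost every $(H,C)$ the matrix $\Sigma$ determines $\sigma$, and it determines $H$ up to a scalar. Otherwise $H$ is never determined up to a scalar, even when $\sigma$ is known.*

*Proof.* A disconnected $\mathcal R$ is covered by Theorem 3.4, so let $\mathcal R$ be connected. Since $\mathcal A_{12}=\mathcal A$, the pair is saturated exactly when $N_1=1$. A region symmetry preserves both regions and is therefore trivial. No $u_n$ is supported in one region, since $u_nu_n^\top\notin\mathcal L$. Now apply Theorems 3.4 and 3.9. ∎

**Corollary 4.2.** *Let $S$ be the adjacency or Laplacian matrix of a connected unweighted graph, and let every region be a single vertex. For almost every diagonal $C$, the set $\operatorname{Amb}(C)$ consists exactly of the nonzero multiples of the permutation matrices of graph automorphisms.*

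*Proof.* A diagonal matrix commuting with $S$ is scalar, so $\mathcal R$ is connected. Let $Q$ be persistent, with $Q_{ab}\ne0$ for some vertices $a\ne b$. By Lemma 3.6(i), $E=E_a\oplus E_b$ is invariant. We claim that $Q$ exchanges $E_a$ and $E_b$. By Lemma 3.7, we may assume that some $X\in\mathcal A_{ab}$ has a nondiagonal restriction $X_E$.

For $v\ne a,b$, put $s_v=(S(a,v),S(b,v))^\top$. The relation $XS=SX$ gives $X_Es_v=X(v,v)s_v$. An eigenvector of $X_E$ has no zero entry, and all nonzero off-diagonal entries of $S$ are equal. If $N\ge3$, some $s_v$ is nonzero, and so $(1,1)^\top$ is an eigenvector of $X_E$. This is also true when $N=2$. The restriction of $Q$ to $E$ is a nondiagonal involution commuting with $X_E$, so it has the eigenvectors $(1,\pm1)^\top$. This proves the claim.

Thus $Q$ is a signed permutation matrix. The identity $QSQ=S$ forces the signs to agree along every edge and the permutation to be an automorphism. Conversely, every automorphism commutes with $S$ and so lies in $\mathcal A$. We conclude by Lemma 3.5 and Proposition 3.2. ∎

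Permutation ambiguities were observed for sparse sources in [5]. Corollary 4.2 shows that in our model there are no others. By Remark 3.8, it also applies to polynomial channels on the cycle graphs used in [2], with the automorphisms restricted to polynomials in $S$. These are the identity and, for even $N$, the antipodal map.

As an example, let $S$ be the Laplacian of the path $1,\dots,N$.

- For single-vertex regions, $u_1(v)^2=1/N$ and $u_{n+1}(v)^2=\big(1+\cos(\pi n(2v-1)/N)\big)/N$ for $1\le n<N$. Orthogonality of the cosines gives $w(n,n')\ge1/(2N)$, so $\rho\ge1/2$. For fixed $\kappa$, the number of observations required by Theorem 3.3 is thus independent of $N$.

- Cut the path after the vertex $k$, where $2\le k<N/2$. Write a filter in $\mathcal L$ as a polynomial in $S$ of degree $\ell<N$. Its $(1,1+\ell)$ entry is nonzero, so $\ell<k$. Its $(k,k+\ell)$ entry is then also nonzero, so $\ell=0$. Hence $\mathcal R$ is connected and Corollary 4.1 applies.

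### 4.2. Blind deconvolution for generic shifts

**Theorem 4.3.** *Let $\mathcal G$ be connected with $N\ge5$. Almost every shift on $\mathcal G$ has the following properties.*

*(i) For every partition with no region of size $N-1$, and for almost every $(H,C)$, the matrix $\Sigma$ determines $\sigma$, and it determines $H$ up to a scalar.*

*(ii) Let $\sigma$ and the eigenvectors be given, and let $C\succ0$ be an unknown nonscalar diagonal matrix. From $\Sigma$ one can compute at most two channels, one of which is a multiple of $H$, with polynomially many arithmetic operations and square roots. For almost every $C$, every channel returned is a multiple of $H$.*

*Proof.* We show that almost every shift has distinct eigenvalues and satisfies the following conditions.

1. No orthogonal projection in $\mathcal A$ other than $0$ and $I$ is block diagonal for a partition with $q\ge2$.
2. No eigenvector has a zero entry, and no sign filter has a zero diagonal entry.
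3. The quadratic forms $X\mapsto X(v,v')^2$ on $\mathcal A$, for $v\le v'$, are linearly independent.

By taking products and sums of squares, each condition becomes the nonvanishing of a polynomial in the entries of the $u_nu_n^\top$ that is symmetric in $n$. Such a polynomial is a rational function of $S$. So it is enough to exhibit one shift with all these properties.

Take $S=\operatorname{diag}(\xi_v)+\epsilon A$, where $A$ is the adjacency matrix of a spanning tree, the $\xi_v$ are distinct, and $\epsilon\ne0$ is small. Let $X$ be the filter with response $f_v$ at the eigenvalue near $\xi_v$. Let $\pi$ be the vertex set of the tree path from $v$ to $v'$. The Neumann series of the resolvent gives

$$X(v,v')=\epsilon^{|\pi|-1}\big(f[\pi]+O(\epsilon)\big),\qquad f[\pi]=\sum_{a\in\pi}\frac{f_a}{\prod_{b\in\pi\setminus\{a\}}(\xi_a-\xi_b)}.$$

If $f$ takes values in $\{0,1\}$ and $f_v\ne f_{v'}$, then $f[\pi]$ has a pole at $\xi_v=\xi_{v'}$, so it is nonzero for generic $\xi$. The nonzero entries of the projection $X$ then contain a spanning complete bipartite graph. This gives condition 1, and projections of rank one give the first half of condition 2. The second half holds because sign filters have diagonal entries $\pm1+O(\epsilon)$.

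For condition 3, it suffices that the forms $f[\pi]^2$ be independent. In a nontrivial linear relation among them, take a longest path with a nonzero coefficient, and let $v,v'$ be its endpoints. The monomial $f_vf_{v'}$ occurs only for paths containing this one, so it cannot cancel.

(i) By condition 1, $\mathcal R$ is connected, and $\mathcal A_{ij}=\mathbb RI$ when $q\ge3$. When $q=2$, both regions have at least two vertices. So no pair is saturated. By condition 2, a region symmetry fixes every region and is therefore trivial. Theorems 3.4 and 3.9 now apply.

(ii) Write $C=\operatorname{diag}(p_v)$ and $\Sigma_0=\Sigma-\sigma^2I=HCH$. For every $X\in\mathcal A$, the channel cancels from

$$\operatorname{tr}(X\Sigma_0X\Sigma_0^{-1})=\operatorname{tr}(XCXC^{-1})=\sum_{v,v'}\frac{p_{v'}}{p_v}X(v,v')^2.$$

In the Fourier domain, this cancellation is the scaling invariance of the relative gain array [15]. By condition 3, one linear system yields all the numbers $p_v/p_{v'}+p_{v'}/p_v$. They determine the distances between the points $\log p_v$ on the line. Hence they determine $C$ up to a scalar and up to replacing $C$ by $C^{-1}$.

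For each of these two candidates, proceed as in [2]. In the Fourier domain, the diagonal entries of $\Sigma_0=HCH$ give the magnitudes of the responses, and the entries on a spanning tree of the source graph give their signs. The source graph is connected: otherwise a nontrivial projection in $\mathcal A$ would commute with $C$ and be block diagonal for the level sets of $(p_v)$, contrary to condition 1. Keep the candidates that reproduce $\Sigma_0$. By Theorem 3.4, for almost every $C$ these are multiples of $H$. ∎

## Appendix A. Empirical covariances and a rank estimate

In this appendix, we prove the two auxiliary statements used in Section 3.

**Proposition A.1.** *Let $z_1,\dots,z_M$ be i.i.d. with distribution $\mathcal N(0,K)$, let $D_0=M^{-1}\sum_mz_mz_m^\top-K$, and let $r\ge\sqrt{N/M}$. There is an absolute constant $c$ such that, with probability at least $1-e^{-N}$,*

$$|\langle X^\circ,GD_0G\rangle|\le c\|K\|\,\|G\|^2\,r\,\big(\|X^\circ\|_F+r\|X\|\big)\quad\text{for all }X,G\in\mathcal A.$$

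*Proof.* By the Hanson–Wright inequality [16], for a fixed matrix $B$ and $t>0$,

$$|\langle B,D_0\rangle|\le c_0\|K\|\big(\|B\|_F\sqrt{t/M}+\|B\|\,t/M\big)$$

with probability at least $1-2e^{-t}$, where $c_0$ is absolute.

Equip $\mathcal A$ with the norm $\|X^\circ\|_F+r\|X\|$. Its unit ball has a $\frac12$-net with at most $5^N$ points. For $X$ in this net and sign filters $Q,Q'$, the matrix $B=QX^\circ Q'$ has $\|B\|_F\le1$ and $\|B\|\le2/r$. Apply the inequality with $t=5N$ to these at most $20^N$ matrices. The total failure probability is at most $2\cdot20^Ne^{-5N}\le e^{-N}$, and otherwise $|\langle B,D_0\rangle|\le13c_0\|K\|r$ for all of them.

The form $\langle X^\circ,GD_0G'\rangle$ is linear in each of $X$, $G$ and $G'$, and the sign filters are the extreme points of the operator norm ball of $\mathcal A$. The bound therefore extends to the three unit balls at the cost of a factor two. ∎

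**Proposition A.2.** *Let $B$ be a nonzero $N_1\times N_2$ matrix and $d=N_1+N_2$. On pairs of symmetric matrices, each of the two maps $(Z_1,Z_2)\mapsto Z_1B\pm BZ_2$ has rank at least $d-1$. If equality holds, then all nonzero singular values of $B$ are equal.*

*Proof.* The sign does not affect the rank. We may assume that $B$ is diagonal with positive entries $\beta_1,\dots,\beta_s$. The $(a,b)$ entry of $Z_1B+BZ_2$ is $\beta_bZ_1(a,b)+\beta_aZ_2(a,b)$, where terms with an index of $\beta$ above $s$ are absent.

The positions with exactly one index at most $s$ contribute $s(d-2s)$ to the rank, and the diagonal contributes $s$. For $a<b\le s$, the positions $(a,b)$ and $(b,a)$ together contribute one if $\beta_a=\beta_b$, and two otherwise. The rank is therefore

$$d-1+(s-1)(d-2s)+\binom{s-1}2+\#\{a<b:\beta_a\ne\beta_b\}.$$

Since $1\le s\le d/2$, the last three terms are nonnegative. ∎
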